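# Negative branch lengths and the robustness of minimum evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum evolution selects the tree whose fitted branch lengths have the smallest total. Its versions differ in the factor $x\le1$ applied to negative lengths: $x=1$ is the usual choice, $x=0$ discards them, and $x=-1$ takes absolute values. Pardi and Gascuel proved all versions consistent for a large class of branch length formulae. With ordinary least squares (OLS) lengths, however, the usual version is known to have a safety radius tending to 0 as the number of taxa grows. We show that it is the only version for which OLS has this defect.

For least squares with any multiplicative weights and exact distances, every wrong binary tree is longer than the correct one by at least $\min\{1-x,1/4\}$ times the total length of the correct branches it lacks. This constant is optimal for $x\ge3/4$ and can never be raised above $1/2$. The OLS safety radius converges to $(1-x)/(4-2x)$ when $3/4\le x\le1$. For smaller $x$, including $0$ and $-1$, it is always at least $1/10$ and asymptotically at most $1/4$. Finally, if a pair of taxa separated by $t$ branches has weight $b^t$, we construct examples in which the radius tends to 0 for every $x\le 1$ and every $b$ other than $1/2$ and $1$.

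## Introduction

A minimum evolution (ME) method builds a tree from a distance matrix in two steps. It fits branch lengths to each topology, and then keeps the shortest fitted tree. Some fitted lengths may be negative, so "shortest" needs a convention. One may add absolute values [1], add the positive lengths only [2], or add all lengths with their signs [3]. These are the cases $x=-1,0,1$ of the criterion $\mathrm{ME}_x$, which multiplies negative lengths by $x$.

The first requirement on such a method is consistency: exact distances should give the correct tree. This holds for OLS lengths [3], for taxon-specific weights [4] and for balanced weights [5], but it fails for some other weights [6]. Pardi and Gascuel [7] unified the positive results. They proved that $\mathrm{ME}_x$ is consistent for every $x\le1$ and every member of a class of formulae which includes those of Mihaescu and Pachter [8] for multiplicative weights. They prove the case $x=1$ and deduce the others by monotonicity, so their result does not distinguish the versions.

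A second requirement is tolerance of error. The usual measure is Atteson's safety radius [9]: the largest error in the distances, relative to the shortest branch, that can never change the inferred topology. Neighbor-joining has the best possible radius, $1/2$. Willson [10] showed that OLS with $\mathrm{ME}_1$ has radius at most $1/4$ in the limit. Pardi, Guillemot and Gascuel [11], in the work closest to ours, showed that this radius in fact tends to 0, whereas balanced ME has radius $1/2$. Later studies treat balanced heuristics [12] and random errors [13]. We know of no earlier bound showing that the convention for negative lengths can restore robustness.

Here we ask how far the consistency theorem of [7] can be strengthened to guarantees that are independent of the number of taxa. There are three results.

1. For $x<1$ and exact distances, the excess length of a wrong tree is at least a fixed fraction of the correct branch length it misses. This holds for all formulae of [7] that satisfy the condition called P2 there, and hence for all multiplicative weights. It is false for $x=1$.
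2. With OLS or taxon-specific weights, the safety radius of $\mathrm{ME}_x$ is bounded away from 0 for every $x<1$. For OLS we find its exact limit when $x\ge3/4$, and bound it within a factor of $2.5$ otherwise.
3. Among weights exponential in the number of branches between two taxa, only the balanced and OLS weights can give a radius bounded away from 0, whatever $x\le1$ is used.

## Preliminaries: Formulae and tree lengths

All trees are binary, on $n\ge4$ taxa. Deleting a branch divides the taxa into two *clades*, which together form a *split*. That branch is the *root branch* of both clades, and its endpoint on the side of a clade is the *root* of that clade. A clade $A$ with at least two taxa divides at its root into two subclades $A_1,A_2$.

We recall the formulae of [7]. For each such $A$, choose $\gamma_A\in(0,1)$. A walk from the root of $A$ enters $A_1$ with probability $\gamma_A$ and $A_2$ otherwise, and continues in this way until it reaches a taxon. Let $p_{i|A}$ be the probability that it ends at $i$. For a symmetric matrix $\delta$ with zero diagonal and disjoint clades $A,B$, put
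$$\delta_{AB}=\sum_{i\in A,\,j\in B}p_{i|A}\,p_{j|B}\,\delta_{ij}.$$
An external branch between $A=A_1\cup A_2$ and taxon $j$ receives the length $\hat\ell_e=\frac12(\delta_{A_1j}+\delta_{A_2j}-\delta_{A_1A_2})$. An internal branch between $A=A_1\cup A_2$ and $B=B_1\cup B_2$ receives
$$\hat\ell_e=\tfrac12\big[\lambda_e(\delta_{A_1B_1}+\delta_{A_2B_2})+(1-\lambda_e)(\delta_{A_1B_2}+\delta_{A_2B_1})-\delta_{A_1A_2}-\delta_{B_1B_2}\big].$$
Throughout, we assume the condition
$$\lambda_e=\gamma_A(1-\gamma_B)+(1-\gamma_A)\gamma_B.\tag{P2}$$
A *P2 scheme* is a choice of such formulae for every topology. The choices for different topologies need not be related.

We use two published facts.

* The formulae return the correct lengths when $\delta$ is additive on the topology being fitted ([7], Theorem 1).
* Suppose the weights $w_{ij}$ are *multiplicative*, that is, products of positive branch weights along the path from $i$ to $j$. Then the lengths minimizing $\sum w_{ij}(\delta_{ij}-d^T_{ij})^2$, where $d^T$ denotes path length in $T$, are given by formulae satisfying P2. In these, $p_{i|A}$ is proportional to the product of the branch weights from the root of $A$ to $i$ ([8]; [7], Theorem 2 and the proof of Lemma 1).

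Two multiplicative families will matter. *Taxon-specific* weights are $w_{ij}=u_iu_j$, with the same $u_i>0$ for all topologies. *Exponential* weights are $w_{ij}=b^{t_{ij}}$, where $t_{ij}$ counts the branches between $i$ and $j$ in the topology being fitted. OLS belongs to both families, with $b=1$, and $b=1/2$ gives the balanced weights.

Write $z^-=\max\{-z,0\}$ and $z^+=\max\{z,0\}$. The criterion $\mathrm{ME}_x$ minimizes
$$L_x(T,\delta)=\sum_{e\in T}\big(\hat\ell_e+(1-x)\,\hat\ell_e^{\,-}\big).$$

The correct tree $T^*$ has positive branch lengths, distance matrix $d^*$, total length $L^*$ and shortest branch length $\ell_{\min}$. For another topology $T$, let $k(T)$ be the number of branches of $T^*$ whose splits are absent from $T$, and let $\mu(T)$ be their total length. Then $T$ also has $k(T)$ *wrong* branches, whose splits are absent from $T^*$.

Let $\|\cdot\|$ denote the largest absolute entry of a matrix. The *safety radius* $\rho_n(x)$ is the supremum of those $\rho$ for which, for every $T^*$ on $n$ taxa, $\|\delta-d^*\|<\rho\,\ell_{\min}$ implies that the topology of $T^*$ is the unique minimizer of $L_x(\cdot,\delta)$.

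## The excess length of a wrong tree

On exact distances, consistency says that $L_x(T,d^*)>L^*$ for every wrong $T$. Our first result bounds the difference. From now on, $x\le1$ and
$$y=\min\{1-x,\ 1/4\}.$$

**Theorem 1.** *(i) For every P2 scheme, every $T^*$ and every topology $T$,*
$$L_x(T,d^*)\ \ge\ L^*+y\,\mu(T).$$
*(ii) Even for OLS, no constant larger than $\min\{1-x,1/2\}$ can replace $y$ for all $n$.*

Part (i) is proved in Appendix 1 and part (ii) in Appendix 3. The constant depends neither on $n$ nor on how close the parameters are to 0 or 1.

Consistency proofs usually examine one split of $T^*$ at a time and add up the results [7, 14]. This works for $L_1$, which is linear. It does not directly capture the penalty in $L_x$, because a negative length produced by one split can be cancelled by a positive length produced by another. We show that such cancellation is paid for in $L_1$ itself. Each fitted length is the mean of a random quantity, cancellation requires these quantities to fluctuate, and the fluctuations are bounded by the excess in $L_1$.

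## Robustness of ordinary least squares

To obtain a safety radius from Theorem 1, we must control the effect of errors on the comparison between $T$ and $T^*$. For taxon-specific weights, that effect is bounded in proportion to $k(T)$, however large the trees are.

**Theorem 2.** *(i) For any taxon-specific weights, including OLS, and every $n$,*
$$\rho_n(x)\ \ge\ \frac{y}{2+2y}.$$
*(ii) For OLS,*
$$\limsup_{n\to\infty}\rho_n(x)\ \le\ \min\Big\{\frac{1-x}{4-2x},\ \frac14\Big\}.$$
*In particular, for OLS, $\rho_n(x)\to(1-x)/(4-2x)$ if $3/4\le x\le1$, and $\rho_n(x)\ge1/10$ if $x\le3/4$.*

Part (i) is proved in Appendix 2 and part (ii) in Appendix 3. At $x=1$ we recover the vanishing limit of [11]. Any fixed penalty on negative lengths, however small, makes the radius bounded away from 0. In particular, the classical criteria $\mathrm{ME}_0$ and $\mathrm{ME}_{-1}$ tolerate all errors smaller than $\ell_{\min}/10$.

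## Other exponential weights

Theorem 1 covers all multiplicative weights, and for $x<1$ both $b=1/2$ and $b=1$ are robust. One might expect the bases between them to be robust too. They are not.

**Theorem 3.** *Fix $b>0$ and $x\le1$, and use the weights $w_{ij}=b^{t_{ij}}$. Then $\inf_n\rho_n(x)>0$ if and only if either $b=1/2$, or $b=1$ and $x<1$. If $b\notin\{1/2,1\}$, then $\rho_n(x)=O(n^{-c})$ for some $c=c(b)>0$.*

The proof is in Appendix 3. A single nearest neighbor interchange alters the weights with which many distant nodes average the distances. At each node whose two subclades have unequal weights, this changes the tree length, and suitable errors make all these changes accumulate. The two classical bases escape for different reasons: when $b=1$ the weights do not change, and when $b=1/2$ all subclades have equal weight.

## Discussion

The versions of ME are all consistent, but they differ in robustness. The vanishing radius of OLS in [11] depends on giving negative lengths their full signed value. This supports the suggestion in [7] of combining the classical branch length formulae with $\mathrm{ME}_0$ or $\mathrm{ME}_{-1}$. Theorem 3 limits another suggestion made there, that of exploring new multiplicative models: an arbitrarily small change of the balanced base takes the limiting radius from $1/2$ to $0$.

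Our guarantees concern the optimal tree, and do not say that hill climbing will find it. We have not determined the best constants for $x<3/4$. Nor do we know whether a bound like Theorem 1(i) holds without P2.

## Appendix 1

We prove Theorem 1(i). We first express fitted lengths as expectations (A1.1), refining the averaging interpretation in SI Appendix 1 of [7] so that all branches share one probability space. We then study a single split (A1.2), bound its fluctuations (A1.3), and combine the splits of $T^*$ (A1.4).

### A1.1 Random representatives

Fix $T$. Independently for each clade $A=A_1\cup A_2$, select $A_1$ with probability $\gamma_A$ and $A_2$ otherwise. The *representative* $r_A$ is the taxon reached by following the selections from $A$. It has law $p_{\cdot|A}$, and disjoint clades have independent representatives. The representatives *at an internal node* are those of the three disjoint clades around it.

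Let $e=uv$ separate $A$ from $B$, with $u$ the root of $A$. Put $i=r_A$, and let $i'$ be the representative of the subclade of $A$ that was not selected. If $A$ is a single taxon, put $i'=i$. Define $j,j'$ from $B$ in the same way. When $u$ and $v$ are internal, their representatives are $i,i',j$ and $j,j',i$, respectively. Set
$$Y_e(\delta)=\tfrac12(\delta_{ij'}+\delta_{i'j}-\delta_{ii'}-\delta_{jj'}).$$
For an internal node $v$, let $h_v$ be half the sum of the three distances between its representatives.

**Lemma 1.** *We have $\hat\ell_e(\delta)=\mathbb E\,Y_e(\delta)$. Moreover, for every outcome,*
$$\sum_eY_e(\delta)=\sum_{v\text{ internal}}h_v-\sum_{e\text{ internal}}\delta_{r_Ar_B}.\tag{1}$$

*Proof.* The first claim is immediate for external branches. For an internal branch, $Y_e$ pairs $A_1$ with $B_1$ precisely when exactly one of them is selected. By P2 this event has probability $\lambda_e$, and it is independent of the representatives of the four subclades.

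For (1), an internal branch satisfies $Y_e=(h_u-\delta_{ii'})+(h_v-\delta_{jj'})-\delta_{ij}$. An external branch with internal endpoint $u$ satisfies $Y_e=h_u-\delta_{ii'}$. At a given internal node $u$, the three terms of the form $h_u-\delta_{ii'}$ add up to $3h_u-2h_u=h_u$. ∎

Consequently, for any matrices $\eta$ and $\delta$,
$$|\hat\ell_e(\eta)|\le2\|\eta\|\tag{2}$$
and
$$L_1(T,\delta)=\sum_{v\text{ internal}}\tfrac12(\delta_{V_1V_2}+\delta_{V_1V_3}+\delta_{V_2V_3})-\sum_{e\text{ internal}}\delta_{AB},\tag{3}$$
where $V_1,V_2,V_3$ are the clades around $v$.

### A1.2 A single split

Describe a bipartition $S$ of the taxa by a nonconstant coloring $\sigma$ with values 0 and 1, and put $d^S_{ij}=|\sigma_i-\sigma_j|=\sigma_i+\sigma_j-2\sigma_i\sigma_j$. Then
$$X_e:=Y_e(d^S)=(\sigma_i-\sigma_j)(\sigma_{i'}-\sigma_{j'}).\tag{4}$$
Thus $X_e=1$ when $S$ separates $i,i'$ from $j,j'$, and $X_e=-1$ when it separates $i,j'$ from $i',j$. Otherwise $X_e=0$. Define
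$$P_e=\Pr(X_e=1),\qquad N_e=\Pr(X_e=-1),\qquad M=L_1(T,d^S)-1,$$
so that $\hat\ell_e(d^S)=P_e-N_e$. Note that $N_e=0$ if one side of $e$ is monochromatic.

Let $m_v$ be the majority color of the representatives at an internal node $v$. At a leaf, let it be the color of the taxon. If $\sigma_i=\sigma_j$ then $m_u=m_v$. Otherwise $m_u=\sigma_{i'}$ and $m_v=\sigma_{j'}$. Hence
$$|X_e|=|m_u-m_v|.\tag{5}$$

Until A1.4, assume that $S$ is not a split of $T$. Let $K$ consist of the branches that have both colors on both sides. It is nonempty, because a split compatible with all splits of a binary tree is one of them [15]. Any branch between two branches of $K$ is also in $K$, so $K$ is a subtree made of internal branches.

For a branch outside $K$, the side away from $K$ is monochromatic. In particular, at a leaf of $K$ the two outer clades are monochromatic and have opposite colors.

Call an internal node *flat* if its three representatives have the same color, and call a branch *flat* if $\sigma_i=\sigma_j$.

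**Lemma 2.** *We have*
$$M=\sum_{e\in K}\Pr(e\text{ flat})-\sum_{v\in K}\Pr(v\text{ flat})\qquad\text{and}\qquad M+\sum_eN_e\ge1.$$

*Proof.* For $\delta=d^S$, each term on the right of (1) is 0 if its node or branch is flat, and 1 otherwise. There is one more internal node than there are internal branches. So $\sum_eX_e-1$ is the number of flat internal branches minus the number of flat internal nodes.

Pair each internal node outside $K$ with the first branch on its path to $K$. This is a bijection onto the internal branches outside $K$. The side of that branch containing the node is monochromatic, so the node is flat exactly when the branch is. Therefore
$$\sum_eX_e-1=\#\{\text{flat branches of }K\}-\#\{\text{flat nodes of }K\}.\tag{6}$$
Taking expectations gives the first claim.

Root $K$ at one of its leaves, which is never flat. All branches incident to a flat node are flat, including its parent branch. Thus (6) is a nonnegative integer.

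Also $\sum_e|X_e|\ge2$ by (5): the coloring $m$ extends $\sigma$, and if it changed on only one branch then $S$ would be a split of $T$. So whenever (6) is zero, some $X_e$ equals $-1$. In every outcome, then,
$$\Big(\sum_eX_e-1\Big)+\#\{e:X_e=-1\}\ge1.$$
Taking expectations gives the second claim. ∎

### A1.3 The excess length bounds the fluctuations

**Lemma 3.** $\displaystyle\sum_v\operatorname{Var}(m_v)\le M$.

*Proof.* Outside $K$, the color $m_v$ is not random. For a branch $e=uv$ of $K$, let $s=\mathbb E\sigma_j$ and $t=\mathbb E\sigma_i$. Then
$$\Pr(e\text{ flat})=st+(1-s)(1-t)=s(1-s)+t(1-t)+(1-s-t)^2.$$
Allot $s(1-s)+\frac12(1-s-t)^2$ to $u$, and the symmetric remainder to $v$. By Lemma 2, it suffices to show that every node $v$ of $K$ receives at least $\Pr(v\text{ flat})+\operatorname{Var}(m_v)$.

The three colors at $v$ are independent. Let $s_1,s_2,s_3$ be their means, and let $I\subseteq\{1,2,3\}$ index the branches of $K$ at $v$. For $a\notin I$ we have $s_a\in\{0,1\}$. So $v$ receives
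$$\sum_{a=1}^3s_a(1-s_a)+\frac12\sum_{a\in I}(1-s_a-t_a)^2,$$
where $t_a$ is a convex combination of the two means other than $s_a$. We must therefore prove
$$D:=\Pr(v\text{ flat})+\operatorname{Var}(m_v)-\sum_{a=1}^3s_a(1-s_a)\ \le\ \frac12\sum_{a\in I}(1-s_a-t_a)^2.\tag{7}$$
Put $q_1=s_1+s_2+s_3$, $q_2=s_1s_2+s_1s_3+s_2s_3$ and $q_3=s_1s_2s_3$.

*Case $1\le q_1\le2$.* The Efron–Stein inequality ([16], Theorem 3.1) states that a function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_a\mathbb E\operatorname{Var}(f\mid\text{all variables but the }a\text{th})$. Here it gives
$$\operatorname{Var}(m_v)\le\sum_as_a(1-s_a)\Pr(\text{the other two colors differ}).$$
Hence
$$\begin{aligned}D&\le\Pr(v\text{ flat})-\sum_as_a(1-s_a)\Pr(\text{the other two colors agree})\\&=(1-q_1)\prod_a(1-s_a)+(q_1-2)\,q_3\ \le\ 0.\end{aligned}$$
This case includes the leaves of $K$, where one mean is 0 and another is 1.

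*Case $q_1<1$.* Now $|I|\ge2$, and $1-s_a-t_a\ge1-q_1>0$ for each $a\in I$. So the right side of (7) is at least $(1-q_1)^2$. On the left,
$$\Pr(v\text{ flat})=1-q_1+q_2,\qquad\operatorname{Var}(m_v)\le\mathbb E\,m_v\le q_2,\qquad\sum_as_a(1-s_a)=q_1-q_1^2+2q_2.$$
These give $D\le(1-q_1)^2$.

*Case $q_1>2$.* Exchanging the two colors preserves both sides of (7) and leads to the previous case. ∎

**Lemma 4.** $\displaystyle\sum_e\big[P_e(1-P_e)+N_e(1-N_e)\big]\le3M$.

*Proof.* Fix $e=uv$ and drop the subscript. Put $\pi_{st}=\Pr(m_u=s,m_v=t)$. By (5), $P+N=\pi_{10}+\pi_{01}$. Expanding the variances gives
$$\operatorname{Var}(m_u)+\operatorname{Var}(m_v)=(P+N)(1-P-N)+2\pi_{00}\pi_{11}+2\pi_{10}\pi_{01},$$
whereas
$$P(1-P)+N(1-N)=(P+N)(1-P-N)+2PN.$$

Let $\alpha_a=\Pr(\sigma_i+\sigma_{i'}=a)$ and $\beta_a=\Pr(\sigma_j+\sigma_{j'}=a)$. The two sides of $e$ are independent, so
$$P=\alpha_2\beta_0+\alpha_0\beta_2,\qquad N\le\alpha_1\beta_1,$$
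$$\pi_{00}\ge\alpha_1\beta_0+\alpha_0\beta_1,\qquad\pi_{11}\ge\alpha_2\beta_1+\alpha_1\beta_2.$$
It follows that $\pi_{00}\pi_{11}\ge\alpha_1\beta_1(\alpha_2\beta_0+\alpha_0\beta_2)\ge PN$. Thus
$$P(1-P)+N(1-N)\le\operatorname{Var}(m_u)+\operatorname{Var}(m_v).$$
Each node meets at most three branches, so summing and applying Lemma 3 completes the proof. ∎

### A1.4 Combining the splits

**Proposition 5.** *For every P2 scheme and every $T\ne T^*$, there are numbers $\nu_e\in[0,1]$, nonzero only on wrong branches of $T$, such that the linear function*
$$F(\delta)=\sum_{e\in T}(1-y\nu_e)\,\hat\ell_e(\delta)$$
*satisfies $L_x(T,\delta)\ge F(\delta)$ for all $\delta$, and $F(d^*)\ge L^*+y\,\mu(T)$.*

*Proof.* We now show the dependence on $S$ in the notation. Let $\nu_e$ be the maximum of $N_e(S)$ over the splits $S$ of $T^*$. If the split of $e$ is in $T^*$, then each such $S$ leaves one side of $e$ monochromatic, so $\nu_e=0$. Since $0\le y\nu_e\le1-x$, we have $(1-x)z^-\ge-y\nu_ez$ for all real $z$. This proves $L_x\ge F$.

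For splits $S,S'$ of $T^*$, the events $X_e(S)=1$ and $X_e(S')=-1$ are disjoint. Otherwise $i,i',j,j'$ would occupy all four intersections of the sides of $S$ and $S'$, which is impossible for two splits of one tree. Consequently
$$N_e(S)\le\nu_e\le1-P_e(S).$$
If $S$ is absent from $T$, these bounds and Lemmas 2 and 4 give
$$\begin{aligned}F(d^S)&=1+M+y\sum_e\nu_e(N_e-P_e)\\&\ge1+M+y\sum_eN_e-y\sum_e\big[N_e(1-N_e)+P_e(1-P_e)\big]\\&\ge1+M+y(1-M)-3yM\ \ge\ 1+y.\end{aligned}$$
The last step uses $M\ge0$ and $y\le1/4$.

If $S$ is present in $T$, its branch receives length 1 from $d^S$ and all others receive 0, so $F(d^S)=1$. Finally, $d^*=\sum_S\ell_Sd^S$, where $\ell_S$ is the length of the branch of $T^*$ with split $S$. Linearity gives the bound on $F(d^*)$. ∎

Theorem 1(i) follows by taking $\delta=d^*$.

## Appendix 2

We prove Theorem 2(i). We bound the effect of errors on a difference of tree lengths (A2.1), and then apply Proposition 5 (A2.2).

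### A2.1 The effect of errors

**Lemma 6.** *For taxon-specific weights and any matrix $\eta$,*
$$|L_1(T,\eta)-L_1(T^*,\eta)|\le2k(T)\,\|\eta\|.$$

*Proof.* Here $p_{i|A}=u_i/\sum_{j\in A}u_j$ in every topology. Order the taxa by independent exponential variables with rates $u_i$. The first taxon of a set $A$ has law $p_{\cdot|A}$, and disjoint sets have independent first taxa. So, for both trees at once, (3) is the expectation of the expression obtained by replacing every clade by its first taxon. It suffices to prove the bound for this expression and one fixed order. Rename the taxa $1,\dots,n$ in that order.

Call a clade a *cluster* if it does not contain taxon 1. Internal nodes correspond to clusters with at least two taxa. Suppose the two subclades of such a cluster have first taxa $p<q$. Its root contributes $\frac12(\eta_{1p}+\eta_{1q}+\eta_{pq})$. Its root branch contributes $-\eta_{1p}$, unless the cluster is $\{2,\dots,n\}$.

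Each $q\ge3$ arises from exactly one cluster, namely the smallest that contains $q$ and an earlier taxon. Let $p_T(q)$ be the first taxon of that cluster. The expression for $T$ is therefore
$$\eta_{12}+\frac12\sum_{q=3}^n\big(\eta_{1q}+\eta_{p_T(q)\,q}-\eta_{1\,p_T(q)}\big).$$
Each $q$ with $p_T(q)\ne p_{T^*}(q)$ contributes at most $2\|\eta\|$ to the difference between the trees. It remains to show that there are at most $k(T)$ such values.

The trees have $n-2-k(T)$ common clusters with at least two taxa. Let $C$ be one of them. Its maximal proper common subclusters partition it. Among the first taxa of the parts, let $p<q$ be the two earliest.

In either tree, the smallest cluster containing $q$ and an earlier taxon lies within $C$ and strictly contains the part of $q$. It is therefore a union of parts. The only part with a taxon earlier than $q$ is that of $p$, so this cluster contains $p$, the first taxon of $C$. Hence $p_T(q)=p=p_{T^*}(q)$.

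Different clusters $C$ give different values of $q$, since $C$ is the smallest common cluster containing $q$ and an earlier taxon. Thus the trees agree on at least $n-2-k(T)$ of the $n-2$ values. ∎

### A2.2 The lower bound on the radius

*Proof of Theorem 2(i).* There is nothing to prove if $y=0$. Otherwise, let $\delta=d^*+\eta$ with $\varepsilon=\|\eta\|<y\,\ell_{\min}/(2+2y)$. By (2), all fitted lengths of $T^*$ are positive, so $L_x(T^*,\delta)=L^*+L_1(T^*,\eta)$.

Take $T\ne T^*$ and put $k=k(T)$. Proposition 5, Lemma 6 and (2) give
$$\begin{aligned}L_x(T,\delta)-L_x(T^*,\delta)&\ge\big[F(d^*)-L^*\big]+\big[L_1(T,\eta)-L_1(T^*,\eta)\big]-y\sum_e\nu_e\hat\ell_e(\eta)\\&\ge yk\,\ell_{\min}-2k\varepsilon-2yk\varepsilon\ >\ 0.\qquad∎\end{aligned}$$

*Remark.* The radius stays bounded away from 0 for $x<1$ if $\ell_{\min}$ is taken over internal branches only. A branch of $T$ that is neither wrong nor adjacent to a wrong branch has the same surrounding clades in $T^*$. It therefore has the same fitted length and the same penalty in both trees. At most $5k$ branches of $T^*$ remain, each with fitted length at least $-2\varepsilon$. So, with no assumption on $\varepsilon$,
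$$L_x(T,\delta)-L_x(T^*,\delta)\ge y\,\mu(T)-2k\varepsilon\big(1+y+5(1-x)\big),$$
and $\mu(T)$ involves only internal branches.

## Appendix 3

We construct the examples for Theorems 1(ii) and 2(ii) (A3.1, A3.2), and for Theorem 3 (A3.3).

In all of them, every branch of $T^*$ has length 1 and $\|\delta-d^*\|<1/2$. If the split of a branch $e$ is in $T^*$, then $N_e(S)=0$ for all splits $S$ of $T^*$, so $\hat\ell_e(d^*)\ge1$. By (2), only wrong branches can have negative fitted length. Thus
$$L_x(T,\delta)-L_x(T^*,\delta)=L_1(T,\delta)-L_1(T^*,\delta)+(1-x)\sum_{e\text{ wrong}}\hat\ell_e^{\,-}.\tag{8}$$

### A3.1 Four clades

Use OLS. Let $T^*=C_1C_2|C_3C_4$ and $T=C_1C_3|C_2C_4$, where the clade $C_a$ has $n_a$ taxa and the same rooted topology in both trees. We add the penalty term to the standard comparison of two such trees [17]. For $x=1$, the two bounds obtained below are those of [11] and [10].

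Put $\Sigma_{12}=\delta_{C_1C_2}+\delta_{C_3C_4}$, and define $\Sigma_{13},\Sigma_{14}$ similarly. In (3), only the terms for the central branch and its endpoints differ between the trees. They add up to
$$\tfrac12\big[\Sigma_{12}+\lambda^*\Sigma_{13}+(1-\lambda^*)\Sigma_{14}\big]\ \text{ for }T^*,\qquad\tfrac12\big[\Sigma_{13}+\lambda\Sigma_{12}+(1-\lambda)\Sigma_{14}\big]\ \text{ for }T,$$
where
$$\lambda^*=\frac{n_1n_4+n_2n_3}{(n_1+n_2)(n_3+n_4)},\qquad\lambda=\frac{n_1n_4+n_2n_3}{(n_1+n_3)(n_2+n_4)}.$$
The wrong branch of $T$ has length $\frac12[\lambda\Sigma_{12}+(1-\lambda)\Sigma_{14}-\Sigma_{13}]$.

Let $0\le\varepsilon<1/2$. Obtain $\delta$ from $d^*$ by subtracting $\varepsilon$ on $C_1\times C_3$ and $C_2\times C_4$, and adding $\varepsilon$ on all other pairs of distinct taxa. For some $s$, we then have
$$\Sigma_{12}=s-2+2\varepsilon,\qquad\Sigma_{13}=s-2\varepsilon,\qquad\Sigma_{14}=s+2\varepsilon.$$
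By (8),
$$L_x(T,\delta)-L_x(T^*,\delta)=1-\lambda-2\varepsilon(1-\lambda^*)+(1-x)(\lambda-2\varepsilon)^+.\tag{9}$$

*Proof of Theorem 2(ii).* First take $n_2=1$, $n_4=\lfloor n^{1/3}\rfloor$ and $n_3=\lfloor n^{2/3}\rfloor$, with the remaining taxa in $C_1$. Then $\lambda^*\to0$ and $\lambda\to1$, so (9) tends to $(1-x)(1-2\varepsilon)-2\varepsilon$. This is negative when $\varepsilon>(1-x)/(4-2x)$.

Next take $n_2=n_4=1$ and $|n_1-n_3|\le1$. Then $\lambda=1/2$ and $\lambda^*\to0$. For $\varepsilon>1/4$, (9) tends to $1/2-2\varepsilon<0$. ∎

### A3.2 A caterpillar in which negative lengths cancel

*Proof of Theorem 1(ii).* The first example of A3.1, with $\varepsilon=0$, has $\mu(T)=1$ and excess length tending to $1-x$. It remains to obtain the bound $1/2$.

Fix $k$. Take rooted clades $H_0,\dots,H_k,Q,R$ with $|H_p|=t^p$ and $|Q|=|R|=t^{k+1}$. Join them in caterpillars in the orders
$$T^*:\ Q,H_0,H_1,\dots,H_k,R,\qquad\qquad T:\ H_0,H_1,\dots,H_k,Q,R.$$
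The splits missing from $T$ are $S_1,\dots,S_k$, where $S_q$ gives color 1 to $Q\cup H_0\cup\dots\cup H_{q-1}$. The wrong branches are $f_1,\dots,f_k$, where $f_p$ cuts off $A=H_0\cup\dots\cup H_p$.

Use OLS and let $t\to\infty$. With probability tending to 1, the representatives of $f_p$ satisfy $i\in H_p$, $i'\in H_{p-1}$ and $j\in Q\cup R$, and also $j'\in H_{p+1}$ if $p<k$. The clades $Q$ and $R$ are equally likely to contain $j$.

For $S_q$, the subtree $K$ is the path $f_q,\dots,f_k$. Each of its $k-q+1$ branches and $k-q$ inner nodes is flat with probability tending to $1/2$. Its two ends are never flat. By Lemma 2, $M(S_q)\to1/2$.

For $p<k$, formula (4) shows that the contributions of $S_p$ and $S_{p+1}$ to $\hat\ell_{f_p}$ tend to $-1/2$ and $+1/2$, and that all others tend to 0. For $p=k$, only the contribution $-1/2$ of $S_k$ remains. By (8),
$$L_x(T,d^*)-L^*\ \longrightarrow\ \frac k2+\frac{1-x}2.$$
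Since $\mu(T)=k$ and $k$ is arbitrary, no constant above $1/2$ is possible. ∎

### A3.3 Exponential weights

*Proof of Theorem 3.* The case $b=1$ is Theorem 2.

Let $b=1/2$ and $\|\delta-d^*\|<\ell_{\min}/2$. By [11], $T^*$ is the unique minimizer of $L_1$. Its fitted lengths are positive by (2), and $L_x\ge L_1$ for every topology. So $T^*$ is also the unique minimizer of $L_x$, and $\rho_n(x)\ge1/2$.

Now let $b\notin\{1/2,1\}$ and let $n$ be large. For a rooted clade $A$, put $Z(A)=\sum_{i\in A}b^{\operatorname{depth}(i)}$, so that $p_{i|A}=b^{\operatorname{depth}(i)}/Z(A)$. A complete binary clade of height $g$ has $Z=(2b)^g$. Recall also that $\sum_{i\in A}2^{-\operatorname{depth}(i)}=1$ for every clade.

*The trees.* Let $G$ be the clade whose subclades $G_1$ and $G_2$ are complete, of heights $g+1$ and $g$. The probability of selecting $G_1$ is $\gamma_G=2b/(1+2b)\ne1/2$.

Let $C_1$ be a complete binary tree of height $h=\lfloor c\log_2n\rfloor$ with each leaf replaced by a copy of $G$. The constant $c\in(0,1/2)$ is chosen below. Let $C_2$ and $C_3$ have the same shape, and write $Z=Z(C_2)=Z(C_3)$. The remaining choices depend on $b$.

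* If $b<1/2$, take $g=\lfloor\frac12\log_2n\rfloor$. Let $C_2$ and $C_3$ be single taxa, and let $C_4$ be any clade on the remaining taxa. Then $Z=1$ and $Z(C_4)\le1$.
* If $b>1/2$, take $g=0$. Give $C_4$ one or two taxa, according to parity. Divide the remaining taxa equally between $C_2$ and $C_3$, with all depths at least $\lfloor\log_2(n/3)\rfloor$. Then $Z\ge(2b)^{\lfloor\log_2(n/3)\rfloor}$.

In both cases $|C_1|=3\cdot2^{g+h}=o(n)$, so the construction is possible. Also $Z(C_4)\le Z$, and $Z(G)/Z=O(n^{-c_0})$ for some $c_0=c_0(b)>0$. As before, let $T^*=C_1C_2|C_3C_4$ and $T=C_1C_3|C_2C_4$.

*The errors.* Put $\eta_{ij}=1$ if one of $i,j$ lies in a copy of $G_1$ and the other lies in $C_3$. Put $\eta_{ij}=0$ otherwise. We evaluate (3) for $U\in\{T,T^*\}$.

The central branch and its endpoints contribute $O(1)$. Every other internal node is the root of a clade $V=V_1\cup V_2$ contained in some $C_a$. Write $\bar V$ for its complement. Since $\eta_{V_1V_2}=0$, the node and its root branch together contribute
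$$\big(\tfrac12-\gamma_V\big)\big(\eta_{V_1\bar V}-\eta_{V_2\bar V}\big).$$
The first factor vanishes if $V$ contains several copies of $G$. The second vanishes if $V$ lies within $C_2$, $C_3$, $C_4$, or a copy of $G_1$ or $G_2$. Only the $2^h$ copies of $G$ remain, and so
$$L_1(U,\eta)=2^h\big(\tfrac12-\gamma_G\big)\,\pi_U+O(1).\tag{10}$$
Here $\pi_U$ is the probability that the representative of the complement of a copy of $G$ lies in $C_3$. It is the same for all copies.

*The change in $\pi_U$.* Measure weights from the root of one copy of $G$. The other copies have total weight
$$W=Z(G)\sum_{r=1}^h2^{r-1}b^{2r}.$$
The ratio $W/(b^{h+2}Z)$ is at most $2^{O(h)}Z(G)/Z$. We can therefore fix $c=c(b)>0$ so small that $W\le b^{h+2}Z$ for large $n$.

In both trees, $C_2\cup C_3\cup C_4$ has weight $b^{h+2}\big(Z+bZ+bZ(C_4)\big)$. The weight of $C_3$ is $b^{h+2}Z$ in $T$ and $b^{h+3}Z$ in $T^*$. Hence
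$$|\pi_T-\pi_{T^*}|\ge\frac{|1-b|}{2+2b}>0.$$
By (10), there is $c_1=c_1(b)>0$ such that $|L_1(T,\eta)-L_1(T^*,\eta)|\ge c_1n^c$ for large $n$.

*Conclusion.* Take $\delta=d^*\pm\varepsilon\eta$ with $\varepsilon<1/2$, choosing the sign that favors $T$. Only one split is missing from $T$, and its subtree $K$ is a single branch. So $L_1(T,d^*)-L^*\le1$ by Lemma 2. By (2) and (4), the wrong branch has fitted length at least $-2$. Equation (8) now gives
$$L_x(T,\delta)-L_x(T^*,\delta)\le1+2(1-x)-\varepsilon c_1n^c.$$
This is negative for $\varepsilon=(4-2x)/(c_1n^c)$, which is below $1/2$ for large $n$. Therefore $\rho_n(x)=O(n^{-c})$. ∎
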